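# How Much Do Interpretable Surrogates Amplify Observation Errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree that maps observed costs to solutions is a comprehensible substitute for a solver. If the observations are inaccurate, both may return poor solutions. On a combinatorial problem, the solver loses at most the $\ell_1$-norm of the error. We ask by what factor the best tree exceeds this bound in the robust model of Goerigk, Hartisch and Merten.

For $n$ items, $N$ samples and $K\ge 2N$ leaves, we show that the worst-case factor is
$$\Theta\left(1+\frac{n}{\ln (K/N)}+\frac{n\min\{n,\ln N\}}{\ln^2 (K/N)}\right)$$
under both local and global budgeted uncertainty. One tree attains the upper bound for all budgets at once. It is built in randomized polynomial time and is optimal on the unperturbed samples. With only $N$ leaves and $n$ at least a constant times $\ln N$, the two uncertainty sets separate: the factor is $\Theta(n\ln N)$ for a local budget and $\Theta(nN)$ for a global one.

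## 1 Introduction

### 1.1 Motivation

People are more likely to implement an optimized decision if they can follow how it was reached. For this reason, Goerigk and Hartisch [8] proposed replacing the solver by a decision tree, which compares single cost coefficients with thresholds and stores a solution in each leaf. Goerigk, Hartisch and Merten [9] extended this model to inaccurate observations. An adversary with a limited budget changes the values that the tree reads, and the resulting solution is paid for at the true costs.

Their robust trees are compared with nominal trees and with a single fixed solution. A decision maker has one more option, which is to keep the solver and run it on the inaccurate data. This option is already robust, since an error of total size $\Gamma$ costs at most $\Gamma$. We ask how much of this robustness is given up for interpretability, and how many leaves it takes to recover it.

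### 1.2 Motivating Example

Consider two disjoint $s$-$t$ paths A and B with 50 edges each. In the first sample, every edge of A costs 1 and every edge of B costs 3. In the second sample, these values are exchanged. The wrong path costs 100 more than the right one, so a solver decides correctly under every perturbation of total size below 100.

Now take any tree with at most 16 leaves, and remove the branches that no observation in $[1,3]^{100}$ enters. Some leaf has depth at most four. A budget of 8 per sample moves both samples into this leaf, and one of them loses 100.

Here the tree is vulnerable because it reads few coefficients. With more samples, a second effect appears: thresholds that tell many samples apart must pass close to some of them. Our results show that these two effects determine the worst case.

### 1.3 Related Work

The authors of [9] give an exact method and several heuristics, and name performance guarantees as an open direction. Trees with multivariate splits can reproduce a solver exactly [11], but we keep to univariate splits. Robust classification trees are computed in [14, 21]. Moshkovitz, Yang and Chaudhuri [18] show that the worst-case tree size is $2^{\Theta(n)}$ for bounded data with constant $\ell_\infty$-separation.

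The closest techniques come from explainable clustering [4]. The Random Thresholds algorithm [5, 7, 16] separates $N$ centers with $N$ leaves. It assigns any fixed point to a center whose expected $\ell_1$-distance is within a factor $O(\ln N)$ of the smallest one [10]. Makarychev and Shan [17] improve the corresponding guarantee for $k$-means by passing centers near a threshold to both children. Our algorithm combines these two ideas. Their guarantees concern a point fixed before the tree is drawn, whereas our adversary knows the tree. A worst-case objective is studied by Laber and Murtinho [15], who obtain the factor $O(\sqrt n\,N^{1-1/n})$ for Euclidean $N$-center clustering with exactly $N$ leaves.

Our trees also answer approximate nearest neighbor queries. For a fixed radius in the $\ell_\infty$-norm, the trade-off between size and accuracy is studied in [1, 13]. Approximate Voronoi diagrams [2, 3, 12] handle all radii with factor $1+\varepsilon$, but their size bounds are exponential in the dimension. To our knowledge, the trade-off for a single univariate tree, in the $\ell_1$-norm and for all radii at once, has not been determined before.

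Our analysis uses continuous time, as in the Mondrian process [20]. It also enlarges the cells of a random grid, which Filtser et al. [6] do at a single scale. Our lower bound adapts the counting argument from searching with lies [19].

### 1.4 Contribution and Structure of the Paper

**Contribution of this paper.** We determine the error amplification of optimal robust trees up to absolute constants, for every dimension, every sample size and every number $K\ge2N$ of leaves. The upper bound gives an additive performance guarantee for the problem of [9], using only $N$ calls to a nominal solver. The same splits can imitate any other decision rule, at the cost of the same factor in the budget. We also show that the local and the global budget have the same order of amplification for $K\ge 2N$, but not for $K=N$.

**Course of the work.** Section 2 defines the amplification factor and states the results. Section 3 constructs the trees, and Section 4 proves the matching lower bound. Section 5 treats trees with $N$ leaves, and Section 6 concludes.

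## 2 Error Amplification of Surrogates

### 2.1 Problem Formulation and Uncertainty Sets

Let $\mathcal X\subseteq\{0,1\}^n$ be a nonempty set of solutions and let $c_1,\dots,c_N\in\mathbb R^n$ be samples, where $n,N\ge2$. Throughout, $\|\cdot\|$ is the $\ell_1$-norm. For each cost vector $c$, fix a minimizer $x(c)$ of $c^\top x$ over $\mathcal X$. The regret of a solution $x$ is $\operatorname{reg}(c,x)=c^\top x-c^\top x(c)$.

For a rule $T:\mathbb R^n\to\mathcal X$, consider
$$\max_{\xi_1,\dots,\xi_N}\ \frac1N\sum_{j=1}^N\operatorname{reg}\big(c_j,T(c_j+\xi_j)\big).$$
We denote this value by $R^{\rm loc}(T,\Gamma)$ under the local constraints $\|\xi_j\|\le\Gamma$ for all $j$. We denote it by $R^{\rm glob}(T,\Gamma)$ under the global constraint $\sum_j\|\xi_j\|\le N\Gamma$. Up to scaling and an additive constant, these are the objectives of [9]. Clearly $R^{\rm loc}\le R^{\rm glob}$.

For all $c,z\in\mathbb R^n$, the optimality of $x(z)$ gives
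$$\operatorname{reg}(c,x(z))\le (c-z)^\top\big(x(z)-x(c)\big)\le\|c-z\|. \tag{1}$$
Hence the solver $z\mapsto x(z)$ has regret at most $\Gamma$ under both uncertainty sets.

A *tree* always has univariate splits of the form $y_i\le\theta$, where $y$ is the observation. We call the pair $(i,\theta)$ a *cut*.

**Definition 2.1.** The *amplification factor* $\kappa^{\rm loc}(n,N,K)$ is the supremum, over all $\mathcal X$, all samples and all $\Gamma>0$, of
$$\min\{R^{\rm loc}(T,\Gamma)/\Gamma:\ T\text{ is a tree with at most }K\text{ leaves}\}.$$
The factor $\kappa^{\rm glob}(n,N,K)$ is defined in the same way.

We measure size in leaves and assume $K\ge N$. To see why, let $N\le n$, suppose that one item must be selected, and take $c_j=\mathbf 1-e_j$. Zero nominal regret then requires $N$ leaves and depth $N-1$, so any smaller limit makes the factor infinite. Our lower bounds apply to trees of depth $D$ by setting $K=2^D$.

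### 2.2 Main Results

For $K\ge2N$, write
$$\lambda=\ln\frac KN,\qquad \Phi=1+\frac n\lambda+\frac{n\min\{n,\ln N\}}{\lambda^2}.$$
All constants hidden in asymptotic notation are absolute.

**Theorem 2.1.** *For all $n,N\ge2$ and $K\ge2N$,*
$$\Omega(\Phi)\le\kappa^{\rm loc}(n,N,K)\le\kappa^{\rm glob}(n,N,K)\le540\,\Phi .$$

**Theorem 2.2.** *If $n\ge520\ln N$, then $\kappa^{\rm loc}(n,N,N)=\Theta(n\ln N)$ and $\kappa^{\rm glob}(n,N,N)=\Theta(nN)$.*

Table 1 lists some special cases.

*Table 1: Order of the amplification factor for $n\ge520\ln N$.*

| Leaves $K$ | $N$ | $2N$ | $Ne^{\sqrt{\ln N}}$ | $N^2$ | $Ne^n$ |
|---|---|---|---|---|---|
| Local budget | $n\ln N$ | $n\ln N$ | $n$ | $n/\ln N$ | $1$ |
| Global budget | $nN$ | $n\ln N$ | $n$ | $n/\ln N$ | $1$ |

## 3 Construction of Stable Trees

A global adversary can spread its budget evenly or concentrate it on one sample. We therefore protect against perturbations of all sizes at once. Let $C$ be the set of samples. We may assume $|C|=N$, since removing repetitions only decreases $\Phi$ and a single sample needs only one leaf.

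**Definition 3.1.** A tree $\pi:\mathbb R^n\to C$, whose leaves are labeled with samples, is *$\kappa$-stable* if
$$\|\pi(y)-c\|\le\kappa\|y-c\|\qquad\text{for all }y\in\mathbb R^n,\ c\in C.$$

### 3.1 Algorithm

Each node has a box $B$ of observations and a set $A\subseteq C$ of active samples. A cut $(i,\theta)$ is *admissible* if $\theta$ lies in the interior of the $i$-th side of $B$ and strictly between the smallest and largest $i$-th coordinate in $A$. We measure sets of cuts by their total length, summed over $i$. Distances and diameters refer to the $\ell_1$-norm.

> **Algorithm 1:** Grow$(B,A)$ with parameter $\kappa\ge2$, first called on $(\mathbb R^n,C)$
>
> 1. While $|A|\ge2$ and some $c\in A$ has $\kappa\operatorname{dist}(c,B)\ge\operatorname{diam}A$, remove the first such $c$ from $A$.
> 2. If $A=\{c\}$, return a leaf labeled $c$.
> 3. Draw an admissible cut $(i,\theta)$ uniformly at random.
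> 4. Return this split with subtrees Grow$(B\cap\{y_i\le\theta\},A)$ and Grow$(B\cap\{y_i>\theta\},A)$.

In Line 4, both children inherit all active samples. A sample is dropped in Line 1 only when moving it into the box is expensive compared with the largest error that can still occur.

Let $H$ be the bounding box of the projections of $A$ onto the closure of $B$. A cut $(i,\theta)$ is admissible exactly if $\theta$ is interior to the $i$-th side of $H$. If $H$ were a single point in Line 3, we would have
$$\operatorname{diam}A\le2\max_{c\in A}\operatorname{dist}(c,B)<\frac2\kappa\operatorname{diam}A,$$
which is impossible. So Line 3 is well defined.

**Lemma 3.1.** *If Algorithm 1 terminates, its tree is $\kappa$-stable.*

*Proof.* Let $c\ne\pi(y)$. Then $c$ was removed at some node on the path of $y$. Just before this removal, $y\in B$ and $c,\pi(y)\in A$. Hence $\|\pi(y)-c\|\le\operatorname{diam}A\le\kappa\operatorname{dist}(c,B)\le\kappa\|y-c\|$. ∎

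### 3.2 Number of Leaves

The difficulty is that a sample may be duplicated at arbitrarily many scales. We handle all scales together by comparing Algorithm 1 with a process that duplicates nothing and therefore makes exactly $N-1$ splits.

For a bounded set $S$, let $w(S)$ be the sum of the side lengths of its bounding box, with $w(\emptyset)=0$. Call a set $A\subseteq C$ with $|A|\ge 2$ *ambiguous* for a closed box $Q$ if $\kappa\operatorname{dist}(c,Q)<\operatorname{diam}A$ for all $c\in A$. Define
$$F(Q)=\max\{w(A):A\text{ is ambiguous for }Q\},\qquad W(Q)=w(C\cap Q),$$
where $F(Q)=0$ if there is no ambiguous set.

Let cuts arrive over time as a Poisson process of rate one per unit length. The cuts that have arrived by time $t>0$ form a grid. For a function $f\ge0$ on boxes, let $I_t(f)$ be the expected sum of $f$ over the closed cells of this grid. On each axis, $[a,b]$ is a grid interval if there are cuts at $a$ and $b$ and none in between. Such intervals have intensity $t^2e^{-t(b-a)}\,da\,db$. As the axes are independent,
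$$I_t(f)=\int f(Q)\,t^{2n}e^{-t\,w(Q)}\,dQ, \tag{2}$$
where $dQ$ is Lebesgue measure on the $2n$ endpoints of $Q$.

**Lemma 3.2.** *The expected number of inner nodes created by Algorithm 1 is at most $\int_0^\infty I_t(F)\,dt$. Moreover, $\int_0^\infty I_t(W)\,dt=N-1$.*

*Proof.* Let the root be born at time 0. Each inner node uses the first admissible cut that arrives after its birth. At that time it dies and its children are born. Given the history at its birth, its cut is uniform and its lifetime has mean $1/w(H)$. Each branch thus has the same distribution as in Algorithm 1, and dependence between branches does not affect the expected number of nodes. By Tonelli's theorem, the expected number of inner nodes is
$$\mathbb E\sum_{\text{inner nodes}}w(H)\cdot\text{lifetime}=\int_0^\infty\mathbb E\sum_{\text{inner nodes alive at }t}w(H)\ dt .$$

Consider an inner node alive at time $t$. We claim that no cut that has arrived so far is admissible for it. Such a cut would also be admissible for all its ancestors, so it would have been used on arrival by the node or by an ancestor. The first case is impossible because the node is alive. In the second case, the cut does not pass through the interior of $B$.

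The closure of $B$ is a union of grid cells, and by the claim one of these cells $Q$ contains $H$. Then $\operatorname{dist}(c,Q)=\operatorname{dist}(c,B)$ for all $c\in A$. By Line 1, the set $A$ is ambiguous for $Q$, so $w(H)\le w(A)\le F(Q)$. Nodes alive at the same time have disjoint boxes and hence different cells. This proves the first statement.

For the second, note that the number of cells containing a sample grows from 1 to $N$. An arriving cut increases it by the number of cells whose samples it separates. Its rate of increase is therefore $\sum_QW(Q)$. Taking expectations and integrating over time gives $N-1$. ∎

We next relate $F$ to $W$. Fix $\alpha\in(0,1/2]$ and $t>0$. Let $Q^+$ arise from $Q$ by moving its $2n$ facets outward by independent exponential amounts of mean $\alpha/t$. Write $f_t^+(Q)=\mathbb Ef(Q^+)$.

**Lemma 3.3.**

*(a) For every measurable $f\ge0$, we have $I_t(f_t^+)\le(1-\alpha)^{-2n}I_t(f)$.*

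*(b) Let $A$ be ambiguous for $Q$, with diameter $\Delta$. Any two points of $A$ both lie in $Q^+$ with probability at least $e^{-2t\Delta/(\alpha\kappa)}$. Consequently,*
$$w(A)\le e^{2t\Delta/(\alpha\kappa)}\,W_t^+(Q).$$

*Proof.* (a) Fix the $2n$ amounts and let $S$ be their sum. The map $Q\mapsto Q^+$ translates the endpoints, and $w(Q)=w(Q^+)-S$. Substituting in (2) and averaging gives $I_t(f_t^+)\le\mathbb E[e^{tS}]\,I_t(f)$. Finally, $\mathbb E[e^{tS}]=(1-\alpha)^{-2n}$.

(b) For $Q^+$ to contain $c$ and $c'$, each facet must move by some minimum amount. These amounts sum to at most $\operatorname{dist}(c,Q)+\operatorname{dist}(c',Q)\le2\Delta/\kappa$. Multiplying the exponential tail probabilities gives the first claim. For the second, apply it to the two extreme points of $A$ in each coordinate, and sum over the coordinates. ∎

**Theorem 3.1.** *For $K\ge2N$, there is a $\kappa$-stable tree with at most $K$ leaves and $\kappa\le540\,\Phi$. It can be found with an expected number of arithmetic operations that is polynomial in $n$, $N$ and $K$.*

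*Proof.* Set
$$\alpha=\min\Big\{\frac12,\frac\lambda{9n}\Big\},\qquad \kappa=\min\Big\{\frac4{\alpha^2},\ \frac4\alpha+\frac{60\ln N}{\alpha\lambda}\Big\}.$$
If $\alpha=1/2$, then $\kappa\le16$. Otherwise the two terms are $324n^2/\lambda^2$ and $36n/\lambda+540n\ln N/\lambda^2$. In both cases $8\le\kappa\le540\,\Phi$. Using $(1-\alpha)^{-1}\le e^{3\alpha/2}$, we show that
$$\int_0^\infty I_t(F)\,dt\le(N-1)e^\lambda. \tag{3}$$
Below, $A$ is any ambiguous set for a box $Q$, and $\Delta=\operatorname{diam}A$.

*Case 1: $\kappa=4/\alpha^2$.* We have $\Delta\le w(Q)+2\Delta/\kappa$, and hence $\Delta\le2w(Q)$. Lemma 3.3(b), applied at time $s=(1-\alpha)t$, gives $F(Q)\le e^{\alpha t\,w(Q)}W_s^+(Q)$. By (2) and Lemma 3.3(a),
$$I_t(F)\le(1-\alpha)^{-2n}I_s(W_s^+)\le(1-\alpha)^{-4n}I_s(W).$$
By Lemma 3.2, the integral over $t$ is at most $(1-\alpha)^{-4n-1}(N-1)\le e^{15n\alpha/2}(N-1)$. This proves (3).

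*Case 2: $\kappa=4/\alpha+60\ln N/(\alpha\lambda)$.* Put $L=10\ln N$. If $t\Delta\le L$, then Lemma 3.3(b) gives $w(A)\le e^{\lambda/3}W_t^+(Q)$.

If $t\Delta>L$, take $c,c'\in A$ at distance $\Delta$. We have $w(A)\le\sum_{a\in A}\|a-c\|\le N\Delta$. Since $\alpha\kappa\ge4$, Lemma 3.3(b) yields
$$w(A)\le N\Delta\,e^{t\Delta/2}\Pr[c,c'\in Q^+].$$

Thus $F(Q)$ is at most $e^{\lambda/3}W_t^+(Q)$ plus the sum of these terms over all pairs of samples whose distance $\Delta$ exceeds $L/t$. Two samples at distance $\Delta$ share a grid cell with probability $e^{-t\Delta}$. Lemma 3.3(a) and $(1-\alpha)^{-2n}\le e^{\lambda/3}$ therefore give
$$I_t(F)\le e^{\lambda/3}\Big(e^{\lambda/3}I_t(W)+\sum_{\text{pairs with }t\Delta>L}N\Delta e^{-t\Delta/2}\Big).$$
Each pair contributes $2Ne^{-L/2}=2N^{-4}$ to the integral of the sum. Hence the integral in (3) is at most $(N-1)e^{\lambda/3}(e^{\lambda/3}+N^{-3})$. As $e^{\lambda/3}>5/4$ and $N^{-3}\le1/8$, the last factor is at most $e^{2\lambda/3}$. This proves (3).

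By Lemma 3.2 and Markov's inequality, the algorithm creates $K$ or more inner nodes with probability at most $(N-1)e^\lambda/K=1-1/N$. We abort and restart whenever this happens. The expected number of runs is at most $N$, and the result is stable by Lemma 3.1. ∎

### 3.3 Guarantees for Surrogates

The splits of a stable tree depend on neither $\mathcal X$ nor $\Gamma$. It remains to put solutions into its leaves.

**Corollary 3.1.** *Let $\pi$ be $\kappa$-stable, and let $T(y)=x(\pi(y))$.*

*(a) For every $\Gamma\ge0$, we have $R^{\rm loc}(T,\Gamma)\le R^{\rm glob}(T,\Gamma)\le\kappa\Gamma$. In particular, $T$ is optimal on the unperturbed samples.*

*(b) For every rule $g:\mathbb R^n\to\mathcal X$ and every $\Gamma\ge0$, the tree $g\circ\pi$ satisfies $R(g\circ\pi,\Gamma)\le R(g,\kappa\Gamma)$ under both uncertainty sets.*

*(c) For all $c,\xi\in\mathbb R^n$, we have $\operatorname{reg}(c,T(c+\xi))\le\kappa\|\xi\|+(\kappa+1)\operatorname{dist}(c,C)$.*

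*Proof.* By stability, $\pi(c_j+\xi_j)=c_j+\xi_j'$ with $\|\xi_j'\|\le\kappa\|\xi_j\|$. This proves (b), and (a) follows with (1). For (c), let $c'$ be a sample nearest to $c$. Then $\|\pi(c+\xi)-c\|\le\kappa\|c+\xi-c'\|+\|c'-c\|$, and we apply (1). ∎

Part (a) and Theorem 3.1 prove the upper bound in Theorem 2.1. Part (c) is an out-of-sample guarantee. It also allows small trees for large data sets, since $C$ may consist of a few representative scenarios.

## 4 Lower Bounds

We use the selection problem $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i=p\}$ with $p=\lfloor n/2\rfloor$. For $u\in\mathbb R^p$, let $c(u)=(u,-u)$, with a zero appended if $n$ is odd. The optimal value for $c(u)$ is $-\|u\|$. Since $c(u)+c(u')=c(u+u')$, every $x\in\mathcal X$ satisfies
$$\operatorname{reg}(c(u),x)+\operatorname{reg}(c(u'),x)\ge\|u\|+\|u'\|-\|u+u'\|=2\sum_{i:\,u_iu_i'<0}\min\{|u_i|,|u_i'|\}. \tag{4}$$

We first show that it suffices to construct hard instances with few samples.

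**Lemma 4.1.** *Let $N_0\le N\le K$. Suppose there are $N_0$ samples for the selection problem on which every tree with at most $5N_0K/N$ leaves has $R^{\rm loc}(T,\Gamma)\ge\rho$. Then $\kappa^{\rm loc}(n,N,K)\ge\rho/(4\Gamma)$.*

*Proof.* Take $G=\lfloor N/N_0\rfloor\ge N/(2N_0)$ copies of the samples, and add $gM\mathbf 1$ to copy $g$. This does not change any regret. Repeat one sample as often as needed to obtain $N$ samples. For large $M$, there are disjoint intervals $J_1,\dots,J_G$ such that $J_g$ contains all entries of all possible observations of copy $g$.

Consider a tree with at most $K$ leaves, and let $k_g$ be the number of its splits with threshold in $J_g$. All other splits have a fixed outcome on copy $g$, so there the tree acts as one with at most $k_g+1$ leaves. At least $G/2$ copies satisfy $k_g+1\le2K/G+1\le5N_0K/N$. The adversary can cause a total regret of at least $GN_0\rho/2\ge N\rho/4$ on these copies. ∎

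The next lemma captures the second effect mentioned in Section 1.2. A sample meets many nearby thresholds before the tree can identify it. To be protected, it then needs many leaves of its own.

**Lemma 4.2.** *Let $r\ge1$ be an integer, let $q$ be a positive multiple of 4, and put $\tau=8qr$. If $1100\tau\le p$, there are $N_0=64^\tau$ samples on which every tree with at most $2^rN_0/8$ leaves has $R^{\rm loc}(T,r)\ge pq/256$.*

*Proof.* *The samples.* Let $m=1100\tau$ and $V=\{-\frac{q-1}2,-\frac{q-3}2,\dots,\frac{q-1}2\}$. We claim that there are $v_1,\dots,v_{N_0}\in V^m$ with the following properties.

1. Any two of them have at least $m/16$ coordinates in which their signs differ and both absolute values exceed $q/4$.
2. For every box $P\subseteq V^m$, the fraction of them that lie in $P$ differs from $|P|/q^m$ by at most $4^{-\tau}/8$.

Draw the vectors independently and uniformly. For a given pair, each coordinate qualifies for Property 1 with probability $1/8$. By Hoeffding's inequality and a union bound, Property 1 fails with probability at most $\frac12N_0^2e^{-m/128}<\frac12$. Likewise, Property 2 fails with probability at most $2q^{2m}\exp(-4^\tau/32)<\frac12$, because $\tau\ge32$ and $q\le\tau$. This proves the claim.

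For $v\in V^m$, let $u\in\mathbb R^p$ consist of $\lfloor p/m\rfloor$ copies of $v$, padded with zeros. We associate the cost vector $c(u)$ with $v$. The samples are the cost vectors of $v_1,\dots,v_{N_0}$. By (4) and Property 1, the regrets of any solution on two different samples sum to at least
$$2\cdot\frac q4\cdot\frac m{16}\cdot\Big\lfloor\frac pm\Big\rfloor\ge\frac{pq}{64}.$$

Fix a tree with at most $2^rN_0/8$ leaves. Call a sample *safe* if every leaf it can reach with budget $r$ gives it regret below $pq/128$. No leaf can be reached by two safe samples. It suffices to show that at most half of the samples are safe.

*A random perturbation.* Let $v\in V^m$ have cost vector $z$, and let $\eta$ be uniform in $\{0,1\}^n$. We follow $z+\eta$ down the tree and record a transcript. We maintain a box $P\ni v$, initially $V^m$, and a set of revealed bits of $\eta$, initially empty.

At a split $(i,\theta)$, we record nothing if the outcome is determined by $P$ and the revealed bits. Otherwise we make a *step*. We record which of the cases
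$$z_i\le\theta-1,\qquad z_i>\theta,\qquad \theta-1<z_i\le\theta$$
holds, and restrict $P$ to the vectors giving the same case. The third case is a *hit*. There the outcome depends on $\eta_i$, which we reveal and record. After a hit, $z_i$ is constant on $P$, so item $i$ causes no further step. We stop at a leaf, after $r$ hits, or after $\tau$ steps, whichever comes first.

There are at most $4^\tau$ final transcripts, and each determines the node at which we stop. A transcript occurs exactly if $v$ lies in its box and the revealed bits have the recorded values. In particular, setting all unrevealed bits to zero gives a perturbation of norm at most $r$ that leads through the same node.

*Few transcripts have $\tau$ steps.* First let $v$ be uniform in $V^m$ and independent of $\eta$. Given the transcript so far, $v$ is uniform in $P$. At a step, $z_i$ is therefore uniform on at most $q$ consecutive values with spacing one. They are neither all at most $\theta-1$ nor all above $\theta$, so one of them gives a hit. Each step is thus a hit with conditional probability at least $1/q$.

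As there are at most $r$ hits, the expected number of steps is at most $qr$. By Markov's inequality, we make $\tau$ steps with probability at most $1/8$.

Now let $v$ be uniform among $v_1,\dots,v_{N_0}$. By Property 2, the probability of each transcript changes by at most $4^{-\tau}/8$. So we make $\tau$ steps with probability at most $1/4$.

*Counting safe samples.* At most $4^\tau$ leaves occur at the end of a transcript, and each can be reached by at most one safe sample. The probability that the sample is safe and we stop at a leaf is therefore at most $4^\tau/N_0\le1/8$.

For a fixed sample, two different transcripts with $r$ hits first differ in a revealed bit. They take different branches at that split, and so they lead to different reachable leaves. Since safe samples share no reachable leaf, there are at most $2^rN_0/8$ pairs of a safe sample and one of its transcripts with $r$ hits. Each pair has probability $2^{-r}/N_0$, so together they have probability at most $1/8$.

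Adding the three cases, the sample is safe with probability at most $1/4+1/8+1/8=1/2$. ∎

*Proof of the lower bound in Theorem 2.1.* First take the two samples $c(\mathbf 1)$ and $c(-\mathbf 1)$, and a tree with at most $10K/N$ leaves. Remove the branches that no observation in $[-1,1]^n$ enters. Some leaf has depth at most $\log_2(10K/N)$. Both samples can be moved into it, within $[-1,1]^n$, with budget
$$\Gamma=2\min\{n,\log_2(10K/N)\}.$$
By (4), their average regret is then at least $p$. Lemma 4.1 gives $\kappa^{\rm loc}=\Omega(1+n/\lambda)$.

For the last term of $\Phi$, set
$$r=\lceil\log_2(40K/N)\rceil=\Theta(\lambda),\qquad \mu=\min\{p/1100,\ \log_{64}N\}=\Theta(\min\{n,\ln N\}).$$
If $\mu<32r$, this term is $O(n/\lambda)$ and we are done. Otherwise, let $q$ be the largest multiple of 4 with $8qr\le\mu$, so that $q\ge\mu/(16r)$. Lemma 4.2 applies, with $N_0\le N$ and $2^rN_0/8\ge5N_0K/N$. Lemma 4.1 yields
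$$\kappa^{\rm loc}\ge\frac{pq}{1024\,r}=\Omega\Big(\frac{n\min\{n,\ln N\}}{\lambda^2}\Big).\qquad∎$$

## 5 Trees with One Leaf per Sample

The experiments in [9] show a strong correlation between the local and the global objective, and Theorem 2.1 agrees with this for $K\ge 2N$. Without spare leaves, however, a global adversary can exploit a single narrow margin. We prove the two parts of Theorem 2.2 separately. The global part adapts the gap and permutation arguments of [15].

*Proof of Theorem 2.2, global budget.* For the upper bound, consider a node whose box contains the set $A$ of samples, with $|A|\ge2$. Choose a coordinate in which $A$ has range at least $\operatorname{diam}(A)/n$, and split at the midpoint of the largest gap. Continue until each leaf contains one sample, which becomes its label.

If $\pi(y)\ne c$, consider the node where the paths of $y$ and $c$ part. There $c,\pi(y)\in A$ and $\|y-c\|\ge\operatorname{diam}(A)/(2nN)$. Hence the tree is $2nN$-stable, and Corollary 3.1(a) applies.

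For the lower bound, take the samples $c(u_1),\dots,c(u_N)$, where in each of the $p$ coordinates the $N$ values form an independent random permutation of $-\frac{N-1}2,\dots,\frac{N-1}2$. At least $N/4$ of these values are at least $(N-1)/4$. So in each coordinate, two given vectors have opposite signs and absolute values at least $(N-1)/4$ with probability at least $1/8$.

Since $p\ge256\ln N$, we have $\binom N2e^{-p/128}<1$. By Hoeffding's inequality, we can fix permutations for which every pair has at least $p/16$ such coordinates. By (4), two samples that reach the same leaf then have total regret at least $p(N-1)/32$.

Take a tree with at most $N$ leaves. If no two unperturbed samples share a leaf, then each leaf contains exactly one, and the root separates two consecutive values of some item. Changing one entry by 1 then moves a sample into the leaf of another. In either case, the budget $N\Gamma=1$ causes total regret at least $p(N-1)/32$. Thus $\kappa^{\rm glob}\ge p(N-1)/32$. ∎

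For the local budget we use Random Thresholds. Cuts arrive as in Section 3.2, and each cut splits every current leaf in which it separates two samples. In the end, each leaf is labeled with the one point of $C$ that it contains. Gupta, Pittu, Svensson and Yuan [10, Theorem 1 and Section 2.1] prove that the resulting tree $\pi$ satisfies, for every fixed $y\in\mathbb R^n$,
$$\mathbb E\|\pi(y)-y\|\le\Big(1+\sum_{k=1}^{|C|-1}\frac1k\Big)\operatorname{dist}(y,C)\le(2+\ln N)\operatorname{dist}(y,C). \tag{5}$$
We have to pass from a fixed observation to one that is chosen after the tree.

*Proof of Theorem 2.2, local budget.* The lower bound follows from Theorem 2.1 with $K=2N$.

For the upper bound, fix $\Gamma>0$ and a sample $z$. Call a cut $(i,\theta)$ *near* if $|\theta-z_i|\le\Gamma$. Near cuts arrive at rate $2n\Gamma$. The arrival time $\sigma$ of the second near cut has a gamma distribution of shape 2, so $\mathbb E[1/\sigma]=2n\Gamma$. Let $\Delta$ be the largest distance between two samples that no cut separates before time $\sigma$.

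Let $Y=\{z\pm\Gamma e_i:i=1,\dots,n\}$, and let $\|y-z\|\le\Gamma$. Only one near cut arrives before $\sigma$, so some $y'\in Y$ lies on the same side as $y$ of all cuts before $\sigma$. Just before $\sigma$, the points $y$ and $y'$ are thus in the same node, whose box contains both $\pi(y)$ and $\pi(y')$. Hence
$$\max_{\|y-z\|\le\Gamma}\|\pi(y)-z\|\le\Delta+\sum_{y'\in Y}\|\pi(y')-z\|. \tag{6}$$
By (5), the sum has expectation at most $2n\Gamma(3+\ln N)$.

To bound $\Delta$, consider two samples at distance $\delta>2n\Gamma$. The cuts that separate them and are not near have total length $\ell\ge\delta-2n\Gamma$. The first arrival time of such a cut, multiplied by $\ell$, is a standard exponential variable. Let $Z$ be the maximum of these variables over all such pairs, or 0 if there are none. Then $Z$ is independent of $\sigma$, and a union bound gives $\mathbb EZ\le1+2\ln N$.

If the pair is not separated before $\sigma$, then $\ell\sigma\le Z$. Therefore $\Delta\le2n\Gamma+Z/\sigma$, and $\mathbb E\Delta\le2n\Gamma(2+2\ln N)$.

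The left-hand side of (6) thus has expectation at most $2n\Gamma(5+3\ln N)$. Averaging over the samples and applying (1), we obtain a tree with at most $N$ leaves and $R^{\rm loc}(T,\Gamma)\le2n(5+3\ln N)\Gamma$. ∎

## 6 Conclusion

We compared robust interpretable surrogates with the solver that they replace. For $K\ge2N$ leaves, the worst-case amplification of observation errors is $\Theta(\Phi)$ under both uncertainty sets. Attaining this order requires neither knowledge of the budget nor any loss in nominal performance.

The first additional leaves are very effective against a global budget: in high dimension, doubling their number from $N$ to $2N$ reduces the factor from $\Theta(nN)$ to $\Theta(n\ln N)$. Coming within a constant of the solver's guarantee, on the other hand, takes $Ne^{\Theta(n)}$ leaves.

Some questions remain open. We have not determined the global factor for $N<K<2N$, or either factor for $K<2N$ when $n$ is much smaller than $\ln N$. Our constants are not optimized. Finally, our lower bounds use solutions that contain half of the items, so better guarantees may hold for problems with sparse solutions, such as short paths in large graphs.

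## References

[1] A. Andoni, D. Croitoru, M. Pătraşcu. Hardness of nearest neighbor under L-infinity. FOCS, 2008.

[2] S. Arya, T. Malamatos, D. M. Mount. Space-time tradeoffs for approximate nearest neighbor searching. *Journal of the ACM* 57(1), 2009.

[3] S. Arya, D. M. Mount, A. Vigneron, J. Xia. Space-time tradeoffs for proximity searching in doubling spaces. arXiv:2611.36466, 2026.

[4] S. Dasgupta, N. Frost, M. Moshkovitz, C. Rashtchian. Explainable k-means and k-medians clustering. ICML, 2020.

[5] H. Esfandiari, V. Mirrokni, S. Narayanan. Almost tight approximation algorithms for explainable clustering. SODA, 2022.

[6] A. Filtser, S. H.-C. Jiang, Y. Li, et al. Faster approximation algorithms for k-center via data reduction. arXiv:2502.05888, 2025.

[7] B. Gamlath, X. Jia, A. Polak, O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. NeurIPS, 2021.

[8] M. Goerigk, M. Hartisch. A framework for inherently interpretable optimization models. *European Journal of Operational Research* 310(3), 2023.

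[9] M. Goerigk, M. Hartisch, S. Merten. Towards robust interpretable surrogates for optimization. arXiv:2412.01264, 2024.

[10] A. Gupta, M. R. Pittu, O. Svensson, R. Yuan. The price of explainability for clustering. FOCS, 2023. arXiv:2304.09743.

[11] T. Guyard, C. Oliveira, M. Schiffer, E. Uchoa, T. Vidal. Linear decision tree policies for integer linear programs. arXiv:2605.02582, 2026.

[12] S. Har-Peled. A replacement for Voronoi diagrams of near linear size. FOCS, 2001.

[13] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences* 63(4), 2001.

[14] N. Justin, S. Aghaei, A. Gómez, P. Vayanos. Learning optimal classification trees robust to distribution shifts. arXiv:2310.17772, 2023.

[15] E. S. Laber, L. Murtinho. On the price of explainability for some clustering problems. ICML, 2021.

[16] K. Makarychev, L. Shan. Near-optimal algorithms for explainable k-medians and k-means. ICML, 2021.

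[17] K. Makarychev, L. Shan. Explainable k-means: Don't be greedy, plant bigger trees! STOC, 2022.

[18] M. Moshkovitz, Y.-Y. Yang, K. Chaudhuri. Connecting interpretability and robustness in decision trees through separation. ICML, 2021.

[19] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences* 20(3), 1980.

[20] D. M. Roy, Y. W. Teh. The Mondrian process. NIPS, 2008.

[21] D. Vos, S. Verwer. Robust optimal classification trees against adversarial examples. AAAI, 2022.
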